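\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Fr}{F_{\langle r\rangle}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A short proof of the limit law\\ for block-staircase random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider random matrices shaped like a dilated staircase with a fixed number $r$ of steps, with i.i.d.\ complex entries of mean zero and variance one. Cunden, Ligab\`o and Monni showed that the empirical distribution of the rescaled squared singular values converges almost surely to the law with moments $\frac{1}{k+1}\binom{(r+1)k}{k}$. We give a short proof under the same hypotheses, with no enumeration of walks or trees and no truncation of the entries. One inequality shows that, far out on the negative real axis, the diagonal of the resolvent is close to a geometric progression. One residue then gives the moments. Letting $r\to\infty$ in the same argument gives the Dykema--Haagerup law.
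\end{abstract}

\section{Introduction}

Fill the boxes of a Young diagram with i.i.d.\ complex random variables of mean zero and variance one, and complete the array with zeros to get a matrix $X$. For a large square diagram, the rescaled eigenvalues of $XX^*$ follow the Marchenko--Pastur law. Cunden, Ligab\`o and Monni~\cite{CLM} found the corresponding law for a staircase made of large square blocks.

Their proof uses the moment method and has four parts: an expansion of the expected moments over closed walks, a variance bound from a second such expansion, a truncation of the entries, and the enumeration of \emph{$r$-plane trees} by Gu, Prodinger and Wagner~\cite{GPW}. The variance and truncation estimates are quoted from~\cite{BS}. The later extensions to self-conjugate diagrams~\cite{BC} and to all diagrams~\cite{BCHW} also identify the limit by counting labelled trees. A proof by Stieltjes transforms was proposed as an exercise in~\cite[Section 6]{CLM}.

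In this paper we give such a proof of their result (Theorem~\ref{thm:main}), and it needs none of the four parts. We guess the diagonal of the resolvent and show that the error $\delta$ of the guess satisfies $\delta\leq c\,\delta+o(1)$ with $c<1$ (Proposition~\ref{prop:diag}). No result of random matrix theory or enumerative combinatorics is assumed. The estimate is uniform in the number of steps, so it also covers triangular matrices (Corollary~\ref{cor:DH}).

\section{Staircase diagrams and their dilations}

We identify a partition $\lambda=(\lambda_1\geq\lambda_2\geq\cdots)$ with its \emph{Young diagram}, the set of boxes $(i,j)$ with $1\leq j\leq\lambda_i$. Given positive integers $r$ and $N$, we write $n=rN$. Throughout, $\lambda$ is the \emph{dilation} of the staircase $(r,r-1,\ldots,1)$ in which every box becomes an $N\times N$ block:
\[
\lambda_i=N\bigl(r+1-\lceil i/N\rceil\bigr),\qquad 1\leq i\leq n.
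\]
Each of the lengths $N,2N,\ldots,rN$ occurs $N$ times. The box $(i,j)$ lies in $\lambda$ exactly when $\lceil i/N\rceil+\lceil j/N\rceil\leq r+1$. In particular $\lambda$ is \emph{self-conjugate}, that is, invariant under $(i,j)\mapsto(j,i)$.

\section{Shaped random matrices and their resolvents}

Let $X_{ij}$, $i,j\geq1$, be i.i.d.\ complex random variables such that
\begin{equation}\label{eq:hyp}
\E X_{ij}=0,\qquad \E|X_{ij}|^2=1.
\end{equation}
The $n\times n$ matrix $X_N$ has entry $X_{ij}$ at each $(i,j)\in\lambda$ and is zero elsewhere. Put $W_N=\frac1N X_NX_N^*$, and let $F_N$ be the empirical distribution of the $n$ eigenvalues of $W_N$. We use the Stieltjes transform at the negative real point $-1/t$, normalised as
\[
S_N(t):=\int_0^\infty\frac{dF_N(x)}{1+tx}=\frac1n\Tr R,
\qquad R:=(I+tW_N)^{-1},\qquad t>0.
\]
Our argument borrows from earlier work on two families of models.

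\subsection{Square matrices}
The case $r=1$ goes back to Marchenko and Pastur~\cite{MP}. Removing one row from the resolvent (Lemma~\ref{lem:row}) is a standard step in proofs of their theorem~\cite{BS}. In Yaskov's short proof~\cite{Yaskov}, a weak law of large numbers for quadratic forms takes the place of truncating the matrix, and our Lemma~\ref{lem:quad} is a variant of that law. The use of bounded differences for matrices with independent rows is also well known, see for example~\cite{GL}.

\subsection{Triangular matrices and variance profiles}
The case $N=1$, $r\to\infty$ is due to Dykema and Haagerup~\cite{DH}; see also~\cite{Cheliotis}. Lytova and Pastur~\cite{LP} treated it with resolvents, using a contraction far from the spectrum to obtain convergence in probability. Of the arguments we know, theirs is the closest to ours. It is part of the theory of matrices with a variance profile~\cite{Girko,HLN}, which describes the diagonal of the resolvent by a system of equations.

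We neither quote nor redevelop that theory, because three choices remove most of the work. We compare $R$ with an \emph{explicit} solution of the system, so no existence or uniqueness theorem for it is needed. We keep $t$ \emph{real}, so all denominators in the resolvent formulae are at least $1$. Finally, we measure the error of each entry \emph{in $L^1$}, so its mean and its fluctuations are controlled together, using only~\eqref{eq:hyp}.

\section{The block-staircase law}

\begin{thm}[Cunden, Ligab\`o and Monni~\cite{CLM}]\label{thm:main}
Fix $r\geq1$ and assume~\eqref{eq:hyp}. Almost surely, as $N\to\infty$, $F_N$ converges weakly to the unique probability distribution $\Fr$ on $\R$ whose moments are
\[
m_k=\frac1{k+1}\binom{(r+1)k}{k},\qquad k\geq0.
\]
\end{thm}

For $t\geq0$, let $u=u(t)$ be the unique solution in $[1,\infty)$ of
\begin{equation}\label{eq:u}
u^r(u-1)=t.
\end{equation}
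The left-hand side has derivative $1$ at $u=1$, so $u(t)$ extends analytically to a neighbourhood of $t=0$. By~\eqref{eq:u} we have $t\,u^{-(r+1-b)}=u^b-u^{b-1}$, and so the following sum telescopes:
\begin{equation}\label{eq:tele}
1+t\sum_{b=1}^{a}u^{-(r+1-b)}=u^a,\qquad 1\leq a\leq r.
\end{equation}
This identity is the reason why a row of length $aN$ contributes about $u^{-a}$ to $\Tr R$.

\begin{prop}\label{prop:diag}
Assume~\eqref{eq:hyp}. There is a sequence $\varepsilon_n\to0$, depending only on the law of $X_{11}$, such that for all $r,N\geq1$ and $0<t<1/r$,
\[
\max_{1\leq i\leq n}\E\bigl|R_{ii}-u^{-\lambda_i/N}\bigr|
\leq\frac{rt}{1-rt}\Bigl(\varepsilon_n+\frac1n\Bigr).
\]
\end{prop}

The average of the numbers $u^{-\lambda_i/N}$ over the rows is
\begin{equation}\label{eq:S}
S(t):=\frac1r\sum_{a=1}^ru^{-a}=\frac{u^r-1}{rt},
\end{equation}
where the last equality is~\eqref{eq:tele} with $a=r$.

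\begin{rem}
Identity~\eqref{eq:tele} says that $h_a=u^{-a}$ solves the system $1/h_a=1+t\sum_{b\leq a}h_{r+1-b}$. Up to normalisation and the sign of $t$, the generating functions of $r$-plane trees with a given root label satisfy the same system, and the closed form is equivalent to the count in~\cite{GPW}.

The proof only needs~\eqref{eq:tele}, but here is a way to find the solution. Take any positive solution, and put $h_0=1$ and $u_a=h_{a-1}/h_a$. Subtracting consecutive equations gives both
\[
1-1/u_a=t\,h_ah_{r+1-a}\qquad\text{and}\qquad u_a-1=t\,h_{a-1}h_{r+1-a}.
\]
The first shows that $u_a=u_{r+1-a}$, and the second that $u_a=u_{r+2-a}$ for $a\geq2$. The two reflections compose to a shift, so all the ratios $u_a$ are equal.
\end{rem}

The bound in Proposition~\ref{prop:diag} involves only $n$ and $rt$. This lets us recover the triangular law, for blocks of any size.

\begin{cor}\label{cor:DH}
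Assume~\eqref{eq:hyp}, and let $N=N(r)\geq1$ be any sequence of integers. Almost surely, as $r\to\infty$, the empirical distribution of the eigenvalues of $W_N/r$ converges weakly to the Dykema--Haagerup law, whose moments are $k^k/(k+1)!$.
\end{cor}

\section{Proofs}

Apart from basic analysis and linear algebra, we use two textbook facts.
\begin{itemize}
\item \emph{The law of large numbers in $L^1$.} If $Y_1,Y_2,\ldots$ are i.i.d., integrable and centred, then $\E|Y_1+\cdots+Y_p|=o(p)$.
\item \emph{The bounded differences inequality}~\cite{McDiarmid}. Let $Z$ be a real measurable function of $n$ independent random vectors, which changes by at most $c$ when any one of them is changed. Then $\Prob(|Z-\E Z|\geq\eta)\leq2\exp(-2\eta^2/(nc^2))$ for all $\eta>0$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The theorem is the combination of three claims.

\begin{claim}\label{cl:coeff}
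Near $t=0$ we have $S(t)=\sum_{k\geq0}m_k(-t)^k$.
\end{claim}

\begin{claim}\label{cl:cont}
Let $f(t)=\sum_{k\geq0}c_k(-t)^k$ converge near $0$, with $c_0=1$. Let $\mu_N$ be probability measures on $[0,\infty)$ such that $\int(1+tx)^{-1}d\mu_N(x)\to f(t)$ for all small rational $t>0$. Then there is a unique probability measure on $\R$ with moments $c_k$, and $\mu_N$ converges weakly to it.
\end{claim}

\begin{claim}\label{cl:conv}
Almost surely, $S_N(t)\to S(t)$ for all rational $t\in(0,1/r)$.
\end{claim}

For Claim~\ref{cl:coeff}, note that $(tS)'=u^{r-1}u'$ by~\eqref{eq:S}. Apply Cauchy's formula to the coefficient of $t^k$ in $(tS)'$ and substitute $t=u^r(u-1)$, with $u$ on a small circle around $1$. This gives
\[
(k+1)\,[t^k]S=\frac1{2\pi\mathrm{i}}\oint\frac{u^{-rk-1}}{(u-1)^{k+1}}\,du
=\binom{-rk-1}{k}=(-1)^k\binom{(r+1)k}{k}.
\]

Claim~\ref{cl:cont} is a form of the continuity theorem. By Helly's theorem, every subsequence of $(\mu_N)$ has a further subsequence converging vaguely to a measure $\mu$ on $[0,\infty)$ of mass at most $1$. Since $(1+tx)^{-1}$ vanishes as $x\to\infty$, we have $\int(1+tx)^{-1}d\mu(x)=f(t)$ for small rational $t>0$, and by continuity for all small $t>0$. Differentiate $k$ times and let $t\searrow0$. By monotone convergence,
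\[
\int x^k\,d\mu(x)=\lim_{t\searrow0}\int\frac{x^k\,d\mu(x)}{(1+tx)^{k+1}}=\frac{(-1)^kf^{(k)}(0)}{k!}=c_k.
\]
In particular $\mu$ has mass $1$. The $c_k$ grow at most exponentially, so any measure with these moments has compact support, and there is only one by the Weierstrass approximation theorem. All subsequential limits are therefore the same probability measure, which proves Claim~\ref{cl:cont}.

Claim~\ref{cl:conv} and Proposition~\ref{prop:diag} rest on two lemmas. Write $X=X_N$ and $\tau=t/N$, so that $R=(I+\tau XX^*)^{-1}$. Let $x_1,\ldots,x_n$ be the rows of $X$, and set
\[
Q:=(I+\tau X^*X)^{-1},\qquad Q^{(i)}:=\Bigl(I+\tau\sum_{l\neq i}x_l^*x_l\Bigr)^{-1}.
\]
These Hermitian matrices lie between $0$ and $I$, and $Q^{(i)}$ does not involve the row $x_i$.

\begin{lem}\label{lem:row}
For every $i$,
\[
R_{ii}=\frac1{1+\tau\,x_iQ^{(i)}x_i^*}\qquad\text{and}\qquad
\sum_{j=1}^n\bigl|Q^{(i)}_{jj}-Q_{jj}\bigr|\leq1.
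\]
\end{lem}

\begin{lem}\label{lem:quad}
There is a sequence $\varepsilon_n\to0$, depending only on the law of $X_{11}$, such that for every $i$,
\[
\E\Bigl|x_iQ^{(i)}x_i^*-\sum_{j\leq\lambda_i}Q^{(i)}_{jj}\Bigr|\leq n\,\varepsilon_n.
\]
\end{lem}

Since $X$ is square, $nS_N(t)=\Tr R=\Tr Q$. By Lemma~\ref{lem:row} this is within $1$ of $\Tr Q^{(i)}$, whatever the value of $x_i$. So changing one row changes $S_N(t)$ by at most $2/n$, and the bounded differences inequality gives
\begin{equation}\label{eq:conc}
\Prob\bigl(|S_N(t)-\E S_N(t)|\geq\eta\bigr)\leq2e^{-n\eta^2/2}.
\end{equation}
By Proposition~\ref{prop:diag} and~\eqref{eq:S}, $\E S_N(t)\to S(t)$ for $0<t<1/r$. Claim~\ref{cl:conv} now follows from the Borel--Cantelli lemma.
\end{proof}

We now prove the two lemmas, and deduce the proposition from them.

\begin{proof}[Proof of Lemma~\ref{lem:row}]
Put $q=\tau x_iQ^{(i)}x_i^*\geq0$. Since $X^*X=\sum_lx_l^*x_l$, the Sherman--Morrison formula gives
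\[
Q^{(i)}-Q=\frac{\tau\,Q^{(i)}x_i^*x_iQ^{(i)}}{1+q}.
\]
This matrix is nonnegative definite, has rank at most one, and is bounded above by $Q^{(i)}\leq I$. Hence its diagonal entries are nonnegative and add up to at most $1$.

The same formula gives $\tau x_iQx_i^*=q-q^2/(1+q)=q/(1+q)$. From $RX=XQ$ we get $I-R=\tau RXX^*=\tau XQX^*$. Therefore $R_{ii}=1-\tau x_iQx_i^*=1/(1+q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Condition on all rows other than $x_i$, so that $A=Q^{(i)}$ is a fixed matrix with $0\leq A\leq I$. The quantity to be estimated is
\[
\sum_{j\leq\lambda_i}A_{jj}\bigl(|X_{ij}|^2-1\bigr)
+2\operatorname{Re}\sum_{j<l\leq\lambda_i}A_{jl}X_{ij}\overline{X_{il}}.
\]
By~\eqref{eq:hyp} and independence, the products $X_{ij}\overline{X_{il}}$ with $j<l$ are orthonormal in $L^2$. So the second term has $L^1$ norm at most $2(\Tr A^2)^{1/2}\leq2\sqrt n$.

The $L^1$ norm of the first term is a convex function of the vector $(A_{jj})_{j\leq\lambda_i}\in[0,1]^{\lambda_i}$, so it is largest at a vertex of this cube. At a vertex with $p$ coordinates equal to $1$, it equals
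\[
d_p:=\E\Bigl|\sum_{j=1}^p\bigl(|X_{1j}|^2-1\bigr)\Bigr|,
\]
which is $o(p)$ by the law of large numbers. We may thus take $\varepsilon_n=\bigl(2\sqrt n+\max_{p\leq n}d_p\bigr)/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diag}]
Put $\gamma_i=u^{-\lambda_i/N}$ and $\delta=\max_i\E|R_{ii}-\gamma_i|$, and note that $\delta\leq1$. For the $N$ indices $j$ with $\lceil j/N\rceil=b$ we have $\gamma_j=u^{-(r+1-b)}$. So~\eqref{eq:tele} with $a=\lambda_i/N$ reads
\begin{equation}\label{eq:gamma}
\gamma_i=\frac1{1+\tau\sum_{j\leq\lambda_i}\gamma_j}.
\end{equation}
Compare this with the formula for $R_{ii}$ in Lemma~\ref{lem:row}. The map $y\mapsto1/(1+y)$ is $1$-Lipschitz on $[0,\infty)$, so
\[
|R_{ii}-\gamma_i|\leq\tau\Bigl(\Bigl|x_iQ^{(i)}x_i^*-\sum_{j\leq\lambda_i}Q^{(i)}_{jj}\Bigr|
+\sum_{j\leq\lambda_i}\bigl|Q^{(i)}_{jj}-Q_{jj}\bigr|
+\sum_{j\leq\lambda_i}|Q_{jj}-\gamma_j|\Bigr).
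\]
Since $\lambda$ is self-conjugate, the transpose $X^{\mathsf T}$ has the same law as $X$. Replacing $X$ by $X^{\mathsf T}$ turns $R$ into $Q^{\mathsf T}$. Hence $Q_{jj}$ has the same law as $R_{jj}$, and $\E|Q_{jj}-\gamma_j|\leq\delta$. Take expectations, apply the two lemmas and maximise over $i$:
\[
\delta\leq\tau\,(n\varepsilon_n+1+n\delta)=rt\Bigl(\varepsilon_n+\frac1n\Bigr)+rt\,\delta.
\]
As $rt<1$, this is the required bound.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{proof}[Proof of Corollary~\ref{cor:DH}]
Fix a rational $s\in(0,1)$ and take $t=s/r$, so that $S_N(t)=\frac1n\Tr(I+sW_N/r)^{-1}$. Since $n\geq r$, Proposition~\ref{prop:diag}, the bound~\eqref{eq:conc} and the Borel--Cantelli lemma show that $S_N(t)-(u^r-1)/s\to0$ almost surely as $r\to\infty$.

Write $u=1+v/r$. Then~\eqref{eq:u} becomes $v(1+v/r)^r=s$. It follows that $0<v\leq s$ and that $v$ tends to the positive solution $w$ of $we^w=s$. Hence $(u^r-1)/s\to f(s):=(e^w-1)/s$. This function is analytic near $0$, with $(sf)'=e^ww'$. As in Claim~\ref{cl:coeff},
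\[
(k+1)\,[s^k]f=\frac1{2\pi\mathrm{i}}\oint\frac{e^{-kw}}{w^{k+1}}\,dw=\frac{(-k)^k}{k!},
\]
where $0^0=1$. Now apply Claim~\ref{cl:cont}.
\end{proof}

\section{Outlook}

We end with a by-product and two questions.

\begin{enumerate}
\item The exercise in~\cite{CLM} also asks for an algebraic equation for $G(z)=\int(z-x)^{-1}d\Fr(x)$. For $t=-1/z$ small and positive, \eqref{eq:S} gives $u^r=1-rG$, and~\eqref{eq:u} gives $u^{r+1}=1-rG-1/z$. By analytic continuation,
\[
(1-rG)^{r+1}=\Bigl(1-rG-\frac1z\Bigr)^{r}
\]
off the support of $\Fr$. Algebraic equations for general diagrams are derived from tree counts in~\cite{BCHW}.

\item The proof of Proposition~\ref{prop:diag} uses only two properties of the diagram: it is self-conjugate, and a positive solution of~\eqref{eq:gamma} is at hand. For which other diagrams does the system telescope?

\item Our estimate holds only at real points $z=-1/t<-r$. Under stronger moment assumptions, does the comparison with a geometric progression also give a short route to estimates near the hard edge at $0$?
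\end{enumerate}

\end{document}
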